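# A SHORT PROOF OF ASYMPTOTIC NORMALITY, UNDER CORRECTED ASSUMPTIONS, WHEN RESPONSE AND REGRESSOR ARE FUNCTIONAL

Claude

*Autonomous unpublished manuscript*

**Abstract:** Ferraty, Van Keilegom and Vieu state a pointwise central limit theorem for kernel regression with i.i.d. data, a Hilbert-valued response and a covariate in a semi-metric space. Their hypotheses, as printed, do not imply the conclusion, and we give three counterexamples. We prove the conclusion, with their rate, bias and covariance, after adding three conditions that their proof uses tacitly: mean-square continuity of the regression operator, a coordinatewise Lindeberg condition, and a rate for the bias constant. The proof needs one variance inequality and one Taylor expansion, and quotes no central limit theorem. A truncated version of the argument, together with a converse, determines exactly which models satisfying the original hypotheses obey the stated limit law.

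**Key words and phrases:** Asymptotic normality, functional data, functional response, kernel estimator, Lindeberg condition, small ball probability.

## 1. Introduction

Consider the regression model

$$\mathcal Y=r(\mathcal X)+\varepsilon,\qquad E(\varepsilon\mid\mathcal X)=0, \tag{1.1}$$

in which both variables may be infinite-dimensional. For a real response, the limit law of the kernel estimator of $r$ was studied by Masry (2005) and by Ferraty, Mas and Vieu (2007). Theorem 1 of Ferraty, Van Keilegom and Vieu (2010), hereafter FVV, treats a response in a Hilbert space. Its proof linearizes a ratio, imports four lemmas from the scalar theory, computes the covariance operator of the linearized sum, and checks the three conditions of a Hilbert space central limit theorem of Kundu *et al.* (2000). Our comments concern this discussion paper. We have not compared its hypotheses with those of the journal article, Ferraty *et al.* (2012).

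The closest later result is Theorem 4 of Chowdhury and Chaudhuri (2020). They split the estimation error into a signal term and a noise term, as we do. They prove normality of the noise term, assuming trace-norm continuity of the conditional covariance and a locally bounded conditional moment of $\|\varepsilon\|$ of order greater than two. Their centring is therefore random. Dependent data are treated by Zhu and Politis (2017) and by Krebs (2018). The latter uses martingale limit theorems and assumes exponentially small coordinate tails.

This paper gives a short, self-contained proof. We never linearize the ratio, compute the covariance of the whole numerator, or prove convergence of traces. Once expectations are taken conditionally on the small ball, a single variance inequality controls the denominator, the signal and the high coordinates of the noise. The remaining coordinates are finitely many, and their characteristic function is explicit.

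The statement in FVV cannot be proved verbatim, because it is false. Our Theorem 1 obtains its conclusion under the original hypotheses (C1)–(C7) and three further conditions (D1)–(D3), none of which can be dropped. Theorem 2 assumes only (C1)–(C7) and gives necessary and sufficient conditions for the same conclusion. It thus covers every case in which the original statement is true.

The tools are classical. The finite-bandwidth bias constant and its integral formula come from Lemmas 1 and 2 of Ferraty *et al.* (2007), and are rederived here. The passage from finitely many coordinates to the whole space is the usual approximation argument (Billingsley, 1999, Theorem 3.2). The converse uses Feller's argument for the necessity of Lindeberg's condition (Feller, 1971, Section XV.6) and symmetrization as in Kahane (1985). For the general theory of such converses, see Araujo and Giné (1980).

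Sections 2 and 3 fix the notation. Section 4 states the main result, and Section 5 examines the added conditions. Section 6 concludes, and the proofs are in the Appendix.

## 2. The functional setting

The covariate takes values in a semi-metric space $(\mathcal E,d)$. The response takes values in a real separable Hilbert space $\mathcal H$ with orthonormal basis $(e_k)_{k\ge1}$. A point $\chi\in\mathcal E$ is fixed throughout and is omitted from subscripts. Put

$$D=d(\mathcal X,\chi),\qquad \Delta=r(\mathcal X)-r(\chi),\qquad r_k=\langle r,e_k\rangle,\qquad \varepsilon_k=\langle\varepsilon,e_k\rangle .$$

The design near $\chi$ is described by

$$F(t)=P(D\le t),\qquad \tau_h(s)=F(hs)/F(h),\qquad \tau_0(s)=\lim_{h\downarrow0}\tau_h(s).$$

Moments given $\mathcal X=x$ refer to one fixed version of the conditional law. Let

$$s_{k\ell}(x)=E(\varepsilon_k\varepsilon_\ell\mid\mathcal X=x),$$

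$$\varphi_k(s)=E(\langle\Delta,e_k\rangle\mid D=s),\qquad \psi_k(s)=E(s_{kk}(\mathcal X)-s_{kk}(\chi)\mid D=s).$$

We write $P_h$ and $E_h$ for probability and expectation conditional on $\{D\le h\}$.

## 3. The estimator and its constants

Given i.i.d. copies $(\mathcal X_i,\mathcal Y_i)$ of $(\mathcal X,\mathcal Y)$, a kernel $K$ and a bandwidth $h=h_n$, let

$$\widehat r(\chi)=\frac{\sum_{i=1}^nK_i\mathcal Y_i}{\sum_{i=1}^nK_i},\qquad K_i=K\big(d(\mathcal X_i,\chi)/h\big),$$

with the value $0$ if the denominator vanishes. We abbreviate

$$a=(nF(h))^{1/2},\qquad U=D/h,\qquad \kappa=K(U).$$

The constants $M_0$, $M_1$ and $M_2$ are the values of

$$g(1)-\int_0^1g'(s)\tau_0(s)\,ds$$

for $g(s)=sK(s)$, $K(s)$ and $K^2(s)$ respectively. With $v=\sum_k\varphi_k'(0)e_k$, define two centrings:

$$\mathcal B_n=h\,\frac{M_0}{M_1}\,v,\qquad b_n=h\,\frac{E_h[U\kappa]}{E_h[\kappa]}\,v .$$

The first is that of FVV, and the second is its finite-bandwidth counterpart. Finally, $\mathcal W$ denotes a centred Gaussian element of $\mathcal H$ whose covariance operator $C$ satisfies

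$$\langle Ce_k,e_\ell\rangle=M_2M_1^{-2}s_{k\ell}(\chi).$$

## 4. Asymptotic normality of $\widehat r(\chi)$

The hypotheses of FVV are as follows, for some $\delta>0$ and $\alpha,\beta\in(0,1]$.

- **(C1)** $F(0)=0$, and each $r_k$ and each $s_{k\ell}$ is continuous near $\chi$.
- **(C2)** $\varphi_k(0)=0$ and $|\varphi_k'(s)-\varphi_k'(0)|\le L_ks^\alpha$ on $[0,\delta]$, with $\sum_kL_k^2<\infty$ and $\sum_k\varphi_k'(0)^2<\infty$.
- **(C3)** $|\psi_k(s)|\le N_ks^\beta$ on $[0,\delta]$, with $\sum_kN_k<\infty$.
- **(C4)** $h\to0$, $a\to\infty$ and $ah^{1+\alpha}\to0$.
- **(C5)** $K$ is a density vanishing outside $[0,1]$. On $[0,1]$ it is $C^1$ and nonincreasing, and $K(1)>0$.
- **(C6)** $\tau_h\to\tau_0$ uniformly on $[0,1]$, and $M_0,M_1>0$.
- **(C7)** $\mathrm{Var}(\|\mathcal Y\|\mid\mathcal X=\chi)<\infty$, and $E(\varepsilon_k^4\mid\mathcal X=\chi)<\infty$ for each $k$.

By (C7), $\sum_ks_{kk}(\chi)\le E(\|\mathcal Y\|^2\mid\mathcal X=\chi)<\infty$. Hence $C$ has finite trace and $\mathcal W$ exists. The assertion of FVV is that (C1)–(C7) imply

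$$a\big(\widehat r(\chi)-r(\chi)-\mathcal B_n\big)\xrightarrow{\ \mathcal L\ }\mathcal W. \tag{4.1}$$

Put $\rho_n(x)=\min(x^2,|x|^3/a)$. Our additional conditions are:

- **(D1)** $E_h\|\Delta\|^2\to0$.
- **(D2)** $E_h\,\rho_n(\varepsilon_k)\to0$ for each $k$ (a form of Lindeberg's condition).
- **(D3)** $a(b_n-\mathcal B_n)\to0$.

**Theorem 1** *Under (C1)–(C7), (D1) and (D2),*

$$a\big(\widehat r(\chi)-r(\chi)-b_n\big)\xrightarrow{\ \mathcal L\ }\mathcal W .$$

*If (D3) also holds, then (4.1) holds.*

**Remark 1** The added conditions follow from familiar ones.

- (D1) holds if $r$ is continuous at $\chi$ in the norm of $\mathcal H$, and not just coordinate by coordinate.
- (D2) holds if each fourth moment in (C7) is bounded near $\chi$, since $\rho_n(x)\le|x|^3/a$.
- By (7.3) below, $\|b_n-\mathcal B_n\|=O(h\sup|\tau_h-\tau_0|)$. So (D3) holds if $ah=O(1)$, which includes bandwidths that balance bias and variance. It also holds throughout the range (C4) if $\sup|\tau_h-\tau_0|=O(h^\alpha)$.

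## 5. Role of the additional conditions

The next result describes exactly when the assertion of FVV is true.

**Theorem 2** *Assume only (C1)–(C7). Then (4.1) holds if and only if (D2) and both of the following hold:*

$$E_h\min(\|\Delta\|^2,a^2)\to0, \tag{5.1}$$

$$a\,E_h\big[\kappa\,(\Delta-\mathcal B_n)\,1_{\{\|\Delta\|\le a\}}\big]\to0. \tag{5.2}$$

*If (D1) holds, then (4.1) is equivalent to (D2) and (D3) together.*

Each example below satisfies (C1)–(C7) and two of (D1)–(D3), yet (4.1) fails. In all three, $\mathcal E$ is a real interval, $\chi=0$, $K=1_{[0,1]}$, and $Z$ is standard normal and independent of $\mathcal X$. One has $\tau_0(s)=s$, $M_0=1/2$ and $M_1=M_2=1$. The functions $s_{k\ell}$ are constant and the $\varphi_k$ are linear, so (C2) and (C3) hold with $\alpha=\beta=1$ and $L_k=N_k=2^{-k}$.

**Example 1 (failure of (D3)).** Let $\mathcal X$ have distribution function $F(t)=t\log(e/t)$ on $[0,1]$. Take $\mathcal Y=(\mathcal X+Z)e_1$ and $h=n^{-1/4}$. With $\lambda=\log(e/h)$,

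$$\tau_h(s)=s+\frac{s\log(1/s)}{\lambda},\qquad E_h[U]=1-\int_0^1\tau_h(s)\,ds=\frac12-\frac1{4\lambda},\qquad a=n^{3/8}\lambda^{1/2}.$$

Thus $ah^2\to0$, as (C4) requires, whereas

$$a\|b_n-\mathcal B_n\|=n^{1/8}/(4\lambda^{1/2})\to\infty .$$

By the first part of Theorem 1, the norm of the left side of (4.1) tends to infinity in probability. So the printed statement fails even for a scalar linear model with Gaussian errors.

**Example 2 (failure of (D2)).** Let $\mathcal X$ be uniform on $[0,1]$ and $h=n^{-1/2}$. Given $\mathcal X=x>0$, let $\mathcal Y=\pm e_1/x$ with probability $x^2/2$ each, and $\mathcal Y=0$ otherwise. Given $\mathcal X=0$, let $\mathcal Y=\pm e_1$ with equal probabilities.

Then $r\equiv0$, $s_{11}\equiv1$, and the conditional fourth moment is finite at every point. The expected number of nonzero responses with $\mathcal X_i\le h$ is $nh^3/3\to0$. Hence the left side of (4.1) is zero with probability tending to one, although $\langle\mathcal W,e_1\rangle$ is standard normal.

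**Example 3 (failure of (D1)).** Let $\mathcal H$ be infinite-dimensional, $\mathcal X$ uniform on $[-1,1]$, and $h=n^{-1/2}$. For each $j\ge1$, let $u(s)$ move along the quarter circle from $e_j$ to $e_{j+1}$ as $s$ decreases from $1/j$ to $1/(j+1)$. Put

$$r(0)=0,\qquad r(x)=\mathrm{sign}(x)\,u(|x|)\quad(x\ne0),\qquad \mathcal Y=r(\mathcal X)+Ze_1 .$$

Each $r_k$ is continuous, since it vanishes near $0$. By symmetry, $\varphi_k\equiv0$. But $\|\Delta\|=1$ almost surely, so (5.1) fails, and by Theorem 2 so does (4.1).

**Remark 2** The examples correspond to three steps in the Appendix of FVV.

1. In expanding their (9.2), the ratio $E_h[U\kappa]/E_h[\kappa]$ is replaced by its limit, and the error is left out of the remainder.
2. In verifying their condition (iii), the fourth moment at $\chi$ is used as a bound near $\chi$.
3. In the second term of their (9.3), $\langle\Delta,e_k\rangle$ is replaced inside a covariance by its conditional mean given $D$.

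## 6. Conclusions

Under (C1)–(C7) and (D1)–(D3), the limit law stated by FVV follows from a variance inequality and a finite-dimensional characteristic function. Centring at $b_n$ removes the need for (D3). Under (C1)–(C7) alone the law can fail, and Theorem 2 says exactly when. The bootstrap results of FVV are not examined here.

## 7. Appendix: Proofs

**Proof of Theorem 1.** Take $n$ so large that $F(h)>0$ and $h\le\min(\delta,1)$. By (C5), $K(1)\le\kappa\le K(0)$ on $\{D\le h\}$, and $\kappa=0$ elsewhere.

For a real or $\mathcal H$-valued variable $\zeta=\zeta(\mathcal X,\mathcal Y)$, which may depend on $n$, put

$$S_n(\zeta)=\frac1a\sum_{i=1}^nK_i\,\zeta(\mathcal X_i,\mathcal Y_i).$$

The terms are i.i.d., and $nE[\kappa\,\cdot\,]=a^2E_h[\kappa\,\cdot\,]$. So, if $E_h\|\zeta\|^2<\infty$, the sum has mean $aE_h[\kappa\zeta]$ and

$$E\big\|S_n(\zeta)-aE_h[\kappa\zeta]\big\|^2\le K(0)^2\,E_h\|\zeta\|^2. \tag{7.1}$$

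Let $\widehat f=S_n(1)/a$. For any $b\in\mathcal H$, on the event $\{\widehat f>0\}$,

$$a\big(\widehat r(\chi)-r(\chi)-b\big)=\frac{S_n(\Delta-b)+S_n(\varepsilon)}{\widehat f}. \tag{7.2}$$

*Step 1: the denominator.* For $g\in C^1[0,1]$ and $U\le1$, we have $g(U)=g(1)-\int_0^1g'(s)1_{\{U\le s\}}\,ds$. Therefore

$$E_h\,g(U)=g(1)-\int_0^1g'(s)\tau_h(s)\,ds. \tag{7.3}$$

By (C6), $E_h[U\kappa]\to M_0$, $E_h[\kappa]\to M_1$ and $E_h[\kappa^2]\to M_2$. Inequality (7.1) with $\zeta=1$ now gives $\widehat f\to M_1>0$ in probability.

*Step 2: the signal.* The centring was chosen so that $E_h[\kappa]\,b_n=E_h[\kappa D]\,v$. By (C2) and the mean value theorem,

$$\big|\langle E_h[\kappa(\Delta-b_n)],e_k\rangle\big|=\big|E_h[\kappa(\varphi_k(D)-D\varphi_k'(0))]\big|\le K(0)L_kh^{1+\alpha}.$$

Summing squares over $k$, the mean of $S_n(\Delta-b_n)$ has norm $O(ah^{1+\alpha})=o(1)$. Also $E_h\|\Delta-b_n\|^2\to0$, by (D1) and $b_n\to0$. So (7.1) gives $S_n(\Delta-b_n)\to0$ in mean square.

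*Step 3: finitely many coordinates of the noise.* Write $V_n=S_n(\varepsilon)$ and $G=M_1\mathcal W$, and let $\Pi_m$ be the orthogonal projection onto the span of $e_1,\dots,e_m$. Fix $t=\sum_{k\le m}t_ke_k$ and put $\xi=\kappa\langle t,\varepsilon\rangle$. Since $\xi=0$ off $\{D\le h\}$,

$$E\,e^{\mathrm i\langle t,V_n\rangle}=\Big(1+\frac{z_n}{n}\Big)^n,\qquad z_n=a^2E_h\big[e^{\mathrm i\xi/a}-1\big]. \tag{7.4}$$

We have $E_h\xi=0$. By the continuity of the $s_{k\ell}$ and Step 1,

$$E_h\xi^2=\sum_{k,\ell\le m}t_kt_\ell\,E_h[\kappa^2s_{k\ell}(\mathcal X)]\longrightarrow M_2\sum_{k,\ell\le m}t_kt_\ell\,s_{k\ell}(\chi)=E\langle t,G\rangle^2. \tag{7.5}$$

Choose a constant $c\ge1$ with $|\xi|\le c\max_{k\le m}|\varepsilon_k|$. Taylor's inequality $|e^{\mathrm ix}-1-\mathrm ix+x^2/2|\le\min(x^2,|x|^3)$ and (D2) give

$$\big|z_n+\tfrac12E_h\xi^2\big|\le E_h\rho_n(\xi)\le c^3\sum_{k\le m}E_h\rho_n(\varepsilon_k)\to0 .$$

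Thus (7.4) tends to $\exp(-\frac12E\langle t,G\rangle^2)$. By Lévy's continuity theorem in $\mathbb R^m$, $\Pi_mV_n\to\Pi_mG$ in law.

*Step 4: the other coordinates.* By (C3), $E_h\varepsilon_k^2=s_{kk}(\chi)+E_h\psi_k(D)\le s_{kk}(\chi)+N_k$. Inequality (7.1) with $\zeta=\varepsilon-\Pi_m\varepsilon$ gives

$$E\|V_n-\Pi_mV_n\|^2\le K(0)^2\sum_{k>m}\big(s_{kk}(\chi)+N_k\big).$$

This bound does not depend on $n$ and tends to $0$ as $m\to\infty$. For a bounded $1$-Lipschitz function $f$ on $\mathcal H$,

$$|Ef(V_n)-Ef(G)|\le|Ef(\Pi_mV_n)-Ef(\Pi_mG)|+E\|V_n-\Pi_mV_n\|+E\|G-\Pi_mG\| .$$

Letting $n\to\infty$ and then $m\to\infty$ shows that $V_n\to G$ in law.

Slutsky's lemma, applied to (7.2) with $b=b_n$, proves the first assertion. Under (D3), replacing $b_n$ by $\mathcal B_n$ changes the left side of (7.2) by $o(1)$, which proves the second. $\square$

**Proof of Theorem 2.** We keep the notation above. Step 1 and formulas (7.4) and (7.5) use only (C1)–(C7). Steps 3 and 4 need only (D2) in addition.

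Put $R_n=S_n(\Delta-\mathcal B_n)$. By (7.2) and Step 1, (4.1) is equivalent to

$$V_n+R_n\xrightarrow{\ \mathcal L\ }G. \tag{7.6}$$

*Sufficiency.* Let $\zeta_n=(\Delta-\mathcal B_n)1_{\{\|\Delta\|\le a\}}$. Under (5.1), we have $E_h\|\zeta_n\|^2\to0$ and

$$P\big(R_n\ne S_n(\zeta_n)\big)\le a^2P_h(\|\Delta\|>a)\to0 .$$

So, by (7.1), condition (5.1) implies

$$R_n-aE_h[\kappa\zeta_n]\to0\quad\text{in probability}. \tag{7.7}$$

With (5.2), this gives $R_n\to0$ in probability. With (D2), $V_n\to G$ in law, and (7.6) follows.

*Necessity of (D2).* Assume (7.6) and fix $k$. Since $r_k$ is continuous at $\chi$, (7.1) gives $\langle R_n,e_k\rangle=\gamma_n+o_P(1)$ for some constants $\gamma_n$. Therefore

$$\langle V_n,e_k\rangle+\gamma_n\xrightarrow{\ \mathcal L\ }N(0,\sigma^2),\qquad \sigma^2=M_2s_{kk}(\chi). \tag{7.8}$$

Take $t=e_k$ in (7.4). A shift does not change the modulus of a characteristic function, so $|1+z_n/n|^n\to e^{-\sigma^2/2}$. As $|z_n|\le\frac12E_h\xi^2$ is bounded, $\mathrm{Re}\,z_n\to-\sigma^2/2$. Together with (7.5), this yields

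$$E_h\big[\tfrac12\xi^2-a^2(1-\cos(\xi/a))\big]\to0 .$$

There is a constant $c_0>0$ such that $x^2/2-1+\cos x\ge c_0\min(x^2,x^4)$ for all real $x$. Indeed, the left side is positive for $x\neq0$, and is equivalent to $x^4/24$ at $0$ and to $x^2/2$ at infinity. Hence $E_h\min(\xi^2,\xi^4/a^2)\to0$. By the Cauchy–Schwarz inequality,

$$\big(E_h\rho_n(\xi)\big)^2\le E_h\xi^2\cdot E_h\min(\xi^2,\xi^4/a^2)\to0 .$$

Since $|\xi|\ge K(1)|\varepsilon_k|$ on $\{D\le h\}$, (D2) follows.

*Necessity of (5.1) and (5.2).* We now know that $V_n\to G$ in law, so (7.8) forces $\gamma_n\to0$. Thus every coordinate of $R_n$ tends to $0$ in probability. Moreover, $R_n=(V_n+R_n)-V_n$ is a difference of tight sequences, hence tight. It follows that $R_n\to0$ in probability.

Write $R_n=\sum_ix_i$, where $x_i=a^{-1}K_i(r(\mathcal X_i)-r(\chi)-\mathcal B_n)$. Let $(x_i')$ be an independent copy of $(x_i)$, and put $y_i=x_i-x_i'$. With independent fair signs $\theta_i$, set

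$$T=\Big\|\sum_i\theta_iy_i\Big\|^2,\qquad Q=\sum_i\|y_i\|^2 .$$

The $y_i$ are independent and symmetric, so $T$ has the law of $\|\sum_iy_i\|^2$ and tends to $0$ in probability. Conditionally on the $y_i$, the mean of $T$ is $Q$ and its second moment is

$$Q^2+2\sum_{i\ne j}\langle y_i,y_j\rangle^2\le3Q^2 .$$

The Paley–Zygmund inequality states that $P(T\ge\frac12ET)\ge(ET)^2/(4ET^2)$ for $T\ge0$ with $0<ET^2<\infty$. Applied conditionally, it gives $P(Q>\eta)\le12P(T>\eta/2)$ for every $\eta>0$. Hence $Q\to0$ in probability.

Since $1-e^{-x}\ge\frac12\min(x,1)$ for $x\ge0$,

$$Ee^{-Q}\le\exp\big(-\tfrac n2E\min(\|y_1\|^2,1)\big),$$

and so $nE\min(\|y_1\|^2,1)\to0$. Now $x_1'$ is independent of $x_1$ and vanishes with probability at least $1-F(h)\to1$. Therefore

$$E_h\min(\kappa^2\|\Delta-\mathcal B_n\|^2,a^2)=nE\min(\|x_1\|^2,1)\to0 .$$

As $\kappa\ge K(1)$ on $\{D\le h\}$ and $\mathcal B_n\to0$, this proves (5.1). Then (7.7) and $R_n\to0$ give (5.2).

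*The case (D1).* Here (5.1) is automatic, so by (7.7) condition (5.2) says that $R_n\to0$ in probability. By Step 2,

$$R_n=S_n(\Delta-b_n)+\widehat f\,a(b_n-\mathcal B_n)=o_P(1)+\widehat f\,a(b_n-\mathcal B_n).$$

Since $\widehat f\to M_1>0$ in probability, (5.2) is equivalent to (D3). $\square$
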